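# The Limits of Additive, Multiplicative and Spectral Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent, exponentiated gradient, hypentropy, the $p$-norm algorithms and their matrix versions are all analyzed in geometries where only the magnitudes of coordinates, or the singular values, matter. Other learning problems are handled by mapping them into such a geometry. We determine, up to logarithms, how much regret this can cost. We construct a norm on $\mathbb R^d$ whose minimax regret is $O(\sqrt{T\log d})$, although every such geometry into which it can be mapped has regret $\tilde\Omega(d^{1/4}\sqrt T)$ as $T\to\infty$. The bound allows nonlinear features, any number of matrices of any size, and any learning algorithm in the feature space. The exponent is optimal: on every $d$-dimensional problem, vector hypentropy with suitable linear features is within a factor $O(d^{1/4})$ of the minimax rate.

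## 1 Introduction

Most regret bounds in online learning come from one recipe. Choose features, measure weights and gradients by a pair of norms, and run mirror descent with a regularizer suited to those norms. Euclidean norms lead to additive updates, and the pair $\ell_1,\ell_\infty$ leads to multiplicative ones (Kivinen and Warmuth, 1997). The $p$-norm algorithms (Gentile, 2003) and the hypentropy of Ghai, Hazan and Singer (2019) move continuously between the two. Applying these regularizers to singular values gives algorithms for matrices (Kakade et al., 2012; Hazan et al., 2012; Ghai et al., 2019).

These geometries share a symmetry. Vectors may have their signs changed, and matrices may be rotated on either side. We call any geometry with this symmetry *spectral*. Mirror descent with an unrestricted regularizer is nearly minimax optimal on every problem (Srebro et al., 2011; Gatmiry et al., 2024). The effort to unify additive and multiplicative updates therefore raises a question. Given a free choice of features, are spectral geometries already universal?

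We show that they are not. In dimension $d$, the largest ratio between the best rate available through a spectral geometry and the minimax rate lies, up to constants, between
$$
d^{1/4}/\log^{9/2}d\qquad\text{and}\qquad d^{1/4}.
$$
The lower bound applies to the minimax regret of the spectral geometry itself. It thus covers every regularizer and every rule for tuning it. The upper bound needs only vector hypentropy. In the worst case, no vector or matrix geometry improves on hypentropy by more than logarithmic factors.

The hard decision set is the convex hull of a Euclidean ball and a random code. At any time, fewer than $d$ codewords outperform the ball, and a learner can exploit this. A spectral geometry cannot. Singular values are controlled by low-degree polynomials, and such polynomials do not distinguish the code from the whole cube.

**Related work.** Lower bounds for arbitrary Euclidean features go back to Ben-David et al. (2002) and Warmuth and Vishwanathan (2005). Levy and Duchi (2019) study when diagonally scaled gradient methods are optimal. Features in $\ell_1$ and trace-norm balls are closely related to classical and quantum one-way communication, which can differ exponentially (Gavinsky et al., 2007). So matrices need their own argument.

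The closest earlier separation we know is that points and lines over a finite field have bounded Littlestone dimension but unbounded one-way complexity, even with quantum messages (Aaronson, 2005; Feldman and Xiao, 2015). That gap is logarithmic in the dimension and concerns these two balls only. Andoni et al. (2022) study the communication cost of inner products in general symmetric norms.

Our use of Fourier analysis for matrix-valued functions is in the spirit of Ben-Aroya et al. (2008). The iterated Khintchine argument is due to Haagerup and Pisier (1993), and Lemma 7(b) is a simple relative of the chaos bounds of Adamczak et al. (2021). The balance that gives $d^{1/4}$ in the upper bound also appears in Gaussian smoothing (Duchi et al., 2012).

**Organization of paper.** Section 2 states the main theorem. Section 3 constructs the hard problem and a learner for it. Section 4 proves the lower bound, and Section 5 shows that hypentropy matches it.

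## 2 Problem Setting

**Notation.** The singular values of a matrix $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_p$ is its Schatten norm. The unit ball of $\ell_p$ is $B_p$. Products, powers and inequalities of vectors are coordinatewise. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We put $L=\lceil\log_2d\rceil$.

**Online convex optimization.** A *problem* is a pair $(\mathcal K,\mathcal G)$ of origin-symmetric convex bodies in a Euclidean space. In round $t$ the learner chooses $w_t\in\mathcal K$, sees $g_t\in\mathcal G$, and loses $\langle w_t,g_t\rangle$. Convex losses with subgradients in $\mathcal G$ reduce to this case. Let $\mathrm{Regret}_T(\mathcal K,\mathcal G)$ be the minimax regret against the best fixed point of $\mathcal K$, and let
$$
\mathrm{Rate}(\mathcal K,\mathcal G)=\limsup_{T\to\infty}\mathrm{Regret}_T(\mathcal K,\mathcal G)/\sqrt T .
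$$

Suppose $g\in\mathcal G$ is a finitely supported random vector and $Z$ is a centered Gaussian with covariance $\mathbb E\,gg^\top$. Against independent copies of $g$ with random signs, every learner has expected loss zero. The central limit theorem then gives
$$
\mathbb E\max_{w\in\mathcal K}\langle w,Z\rangle\le\mathrm{Rate}(\mathcal K,\mathcal G).\tag{1}
$$

**Definition (Spectral problem).** A problem $(\mathcal U,\mathcal V)$ in a finite direct sum of spaces of real rectangular matrices is *spectral* if both sets are invariant under multiplying any one block by orthogonal matrices on the left and on the right.

With $1\times1$ blocks this is any pair of sign-invariant bodies. With a single block it is any pair of unitarily invariant norm balls. Group norms and mixed Schatten norms are included, and $\mathcal U,\mathcal V$ need not be dual.

**Definition (Host).** The problem $(\mathcal U,\mathcal V)$ *hosts* $(\mathcal K,\mathcal G)$ if there are maps $w\mapsto X_w\in\mathcal U$ and $g\mapsto Y_g\in\mathcal V$, not necessarily linear, with
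$$
\langle X_w,Y_g\rangle=\langle w,g\rangle\qquad\text{for all }w\in\mathcal K,\ g\in\mathcal G .
$$

By the martingale characterization of regret (Srebro et al., 2011), a regret bound for a host transfers to the hosted problem, up to a factor 2.

**Theorem 1.**

1. For every sufficiently large $d$ there is a problem $(\mathcal K,\mathcal G)$ in $\mathbb R^d$, with $\mathcal G$ the polar of $\mathcal K$, such that $\mathrm{Regret}_T(\mathcal K,\mathcal G)\le11\sqrt{LT}$ for all $T$, while every spectral host satisfies
$$
\mathrm{Rate}(\mathcal U,\mathcal V)\gtrsim d^{1/4}/L^4 .
$$
2. Every problem $(\mathcal K,\mathcal G)$ in $\mathbb R^d$ has a spectral host, with $1\times1$ blocks and $g\mapsto Y_g$ linear, on which hypentropy mirror descent has regret $\lesssim d^{1/4}\,\mathrm{Rate}(\mathcal K,\mathcal G)\sqrt T$ for every $T$.

For example, suppose the problem in part 1 is represented by $m\times n$ matrices with $\|X_w\|_1\le\tau$ and $\|Y_g\|_\infty\le G_\infty$. The spectral hypentropy bound of Ghai et al. (2019) then forces
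$$
\tau G_\infty\sqrt{\log(3\min\{m,n\})}\gtrsim d^{1/4}/L^4 .
$$

## 3 A Ball and a Code

In this section and the next, $d$ is sufficiently large. Let $s$ be the power of two in $(\sqrt d/(2L^2),\sqrt d/L^2]$, and set
$$
D=4sL,\qquad N=4(d+1)^{2D},\qquad \kappa^2=8\ln(324N).
$$
Note that $\kappa\lesssim L\sqrt s$. The variables $x$ and $z$ are uniform on $\{\pm1\}^d$.

**Lemma 2.** There is a list $\mathcal C$ of $N$ vectors in $\{\pm1\}^d$ with the following properties, where $c$ is uniform on $\mathcal C$.

(a) $\mathbb E_c\,f(c)^2\le2\,\mathbb E_x f(x)^2$ for every polynomial $f$ of degree at most $D$.

(b) For each $u\in\mathbb R^d$, fewer than $d$ entries of $\mathcal C$ satisfy $|\langle c,u\rangle|>\kappa\|u\|_2$.

*Proof.* Draw the vectors independently and uniformly. There are at most $(d+1)^D$ multilinear monomials of degree at most $D$. Their empirical Gram matrix $\Gamma$ satisfies
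$$
\mathbb E\|\Gamma-I\|_2^2\le(d+1)^{2D}/N=1/4 .
$$
So (a) holds with probability at least $3/4$.

Let $M$ have $d$ given entries of the list as its rows. For unit vectors $u,v$, Hoeffding's inequality gives
$$
\Pr[u^\top Mv>\kappa\sqrt d/2]\le(324N)^{-d}.
$$
Take a union bound over the at most $N^d$ choices of rows, and over $u,v$ in a $1/4$-net of the sphere of size at most $9^d$. With probability at least $1-4^{-d}$, all these matrices have $\|M\|_\infty\le\kappa\sqrt d$. A violation of (b) would give $\|Mu\|_2>\kappa\sqrt d\,\|u\|_2$. ∎

Fix such a code and define
$$
\mathcal K=\mathrm{conv}(\pm\mathcal C\cup\kappa B_2),\qquad
\mathcal G=\{g:\ \|g\|_2\le1/\kappa,\ |\langle c,g\rangle|\le1\text{ for all }c\in\mathcal C\}.\tag{2}
$$
Then $\mathcal G$ is the polar of $\mathcal K$.

### 3.1 The algorithm

We use the polynomially weighted forecaster (Cesa-Bianchi and Lugosi, 2006). Its experts are gradient descent and the signed codewords. The codewords start with a handicap, which keeps all but a few of them at weight zero.

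> **Algorithm 1.** Let $B=4\sqrt{LT}$ and $H=B+\sqrt T+2$.
>
> Expert $0$ runs projected gradient descent on $\kappa B_2$, from the origin, with step size $\kappa^2/\sqrt T$. Every other expert always predicts one entry of $\pm\mathcal C$.
>
> Initialize $R_0=0$, and $R_e=-H$ for $e\ne0$. In round $t$:
>
> 1. Let $w_t$ be the average of the experts' predictions with weights proportional to $(R_e)_+^{L-1}$. If all weights vanish, follow expert $0$.
> 2. Observe $g_t$. Add to each $R_e$ the learner's loss minus the loss of expert $e$.

**Theorem 3.** Algorithm 1 has regret at most $11\sqrt{LT}$ on the problem (2).

*Proof.* Write $S_t=g_1+\dots+g_t$. By the standard bound for gradient descent, the loss of expert $0$ up to any time $t\le T$ is at most $-\kappa\|S_t\|_2+\sqrt T$. We show by induction that $\|R_+\|_L^2\le16Lt$ after round $t$.

The hypothesis gives $R_0\le B$. So the learner's total loss is at most $-\kappa\|S_t\|_2+H-2$. A signed codeword with $R_c>-2$ therefore satisfies $-\langle c,S_t\rangle>\kappa\|S_t\|_2$. By Lemma 2(b), the set $E=\{e:R_e>-2\}$ has at most $d$ elements.

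The next increment $r$ of $R$ has entries in $[-2,2]$, so the coordinates outside $E$ stay nonpositive. The smoothness of $\|\cdot\|_L^2$ gives
$$
\|(R+r)_+\|_L^2\le\|R_++r1_E\|_L^2\le\|R_+\|_L^2+(L-1)\|r1_E\|_L^2 .
$$
There is no first-order term, because $\sum_e(R_e)_+^{L-1}r_e=0$ by the choice of $w_t$. The last term is at most $4Ld^{2/L}\le16L$, which completes the induction.

The regret is thus at most $B+\sqrt T$ against the ball, and at most $B+H\le11\sqrt{LT}$ against any signed codeword. ∎

## 4 Spectral Hosts

In this section we prove the following theorem. With Theorem 3 it gives part 1 of Theorem 1.

**Theorem 4.** Every spectral host of the problem (2) has rate $\gtrsim d^{1/4}/L^4$. This remains true if the inner products are preserved only up to an additive error $\varepsilon_0/L$, where $\varepsilon_0>0$ is an absolute constant.

We average the features $Y_g$ over gradients that are slightly correlated with a codeword $c$. The average has a large inner product with $X_c$. We then bound each of its singular values by terms that must be small in a host with small rate.

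### 4.1 Consequences of a small rate

Fix a spectral problem $(\mathcal U,\mathcal V)$ with rate $\rho$. Let $\sigma(X)$ list the singular values of all blocks of $X$. An *index* of this vector consists of a block and a position $i$ in it.

Let $\mathcal U_0,\mathcal V_0$ be the sets of vectors whose diagonal embeddings lie in $\mathcal U,\mathcal V$. They contain the singular value vectors of all elements of $\mathcal U$ and $\mathcal V$, respectively. They are convex, and invariant under sign changes and permutations within blocks. Hence they are also closed under shrinking coordinates. Define
$$
h(v)=\max_{u\in\mathcal U_0}\langle u,v\rangle .
$$
This norm is monotone in $|v|$ and invariant under permutations within blocks. By von Neumann's trace inequality,
$$
\langle X,Z\rangle\le h(\sigma(Z))\qquad\text{for }X\in\mathcal U.\tag{3}
$$

**Lemma 5.**

(a) If $y\in\mathcal V_0$ is random and finitely supported, then $h\big((\mathbb Ey^2)^{1/2}\big)\lesssim\rho$.

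(b) If $v\in\mathcal V_0$ and $A_1,\dots,A_M$ are disjoint index sets with $M\ge2$, then $\frac1M\sum_nh(v1_{A_n})\lesssim\rho/\sqrt{\log M}$.

(c) Let $v\in\mathcal V_0$ and let $p\ge1$ be an integer. If a random set $A$ contains each index with probability at most $2^{1-p}$, then $\mathbb E\,h(v1_A)\lesssim\rho/\sqrt p$.

*Proof.* (a) Let $Z$ be a centered Gaussian with covariance $\mathbb Eyy^\top$. By (1) and convexity, $\rho\ge\mathbb Eh(|Z|)\ge h(\mathbb E|Z|)$. Moreover $\mathbb E|Z|=\sqrt{2/\pi}\,(\mathbb Ey^2)^{1/2}$.

(b) All vectors $\sum_n\pm v1_{A_n}$ lie in $\mathcal V_0$. Hence (1) applies to $Z=\sum_n\gamma_nv1_{A_n}$, where the $\gamma_n$ are independent standard Gaussians. Let $n^*$ maximize $|\gamma_n|$. Then $h(Z)\ge|\gamma_{n^*}|\,h(v1_{A_{n^*}})$. The index $n^*$ is uniform and independent of $|\gamma_{n^*}|$, whose mean is of order $\sqrt{\log M}$.

(c) We may assume $v\ge0$. For $p\le2$ use (a). Otherwise draw $M=2^{p-2}$ independent copies $A_n$ of $A$. Form disjoint sets $A_n'$ by deleting every index that lies in more than one copy. Given $A_n$, each of its indices survives with probability at least $1/2$. Convexity and monotonicity give $\mathbb Eh(v1_{A'_n})\ge\frac12\mathbb Eh(v1_A)$. Now apply (b). ∎

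Call $v$ *sorted* if it is nonnegative and nonincreasing in each block. For sorted $v$, define four vectors block by block, reading positions past the end of a block as zero:
$$
v^{[m]}_i=v_{2^mi},\qquad
v^\sharp_i=\frac1i\sum_{l\le i/2^L}v_l,\qquad
\bar v_i=\frac1i\sum_{i/2^L<l\le i}v_l,\qquad
\tilde v_i=\Big(\frac1i\sum_{i/2^L<l\le i}v_l^2\Big)^{1/2}.
$$
Observe that $v^{[m]}\le v\le2\bar v$.

**Lemma 6.** Let $v\in\mathcal V_0$ be sorted and let $m\ge1$ be an integer. Then
$$
h(v^{[m]})\lesssim\rho/\sqrt m,\qquad h(v^\sharp)\lesssim\rho/\sqrt d,\qquad \bar v\in2L\,\mathcal V_0 .
$$
Moreover $\tilde v^2\le2L\,\mathbb Ey^2$ for some finitely supported random $y\in\mathcal V_0$.

*Proof.* Split the positions into residue classes modulo $2^m$. The restriction of $v$ to any class dominates $v^{[m]}$ after sorting. So Lemma 5(b) gives the first bound.

For $q=2,4,8,\dots$ let $(\Delta_qv)_i=v_{\lceil i/q\rceil}$. The restriction of $\Delta_qv$ to a residue class modulo $q$ is a permuted truncation of $v$, so it lies in $\mathcal V_0$. If $y_q$ is one of these $q$ restrictions, chosen uniformly, then
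$$
\mathbb Ey_q=\Delta_qv/q,\qquad \mathbb Ey_q^2=(\Delta_qv)^2/q .
$$
The interval $(i/q,2i/q]$ contains at most $2i/q$ integers $l$, each with $v_l\le(\Delta_qv)_i$. Summing over these intervals gives
$$
\bar v\le2\sum_{q\le2^L}\mathbb Ey_q,\qquad
\tilde v^2\le2\sum_{q\le2^L}\mathbb Ey_q^2,\qquad
v^\sharp\le2\sum_{q>2^L}q^{-1/2}(\mathbb Ey_q^2)^{1/2}.
$$
The first two sums have $L$ terms. Apply Lemma 5(a) to the third. ∎

### 4.2 Matrix polynomials on the cube

We use three standard inequalities. In each, $r\ge2$ is even and $\|\xi\|_{L^r}=(\mathbb E\|\xi\|^r)^{1/r}$.

- *Hypercontractivity* (Bonami, 1970). A Hilbert-valued polynomial $f$ of degree at most $j$ satisfies $\|f\|_{L^r}\le r^{j/2}\|f\|_{L^2}$.
- *Noncommutative Khintchine inequality* (Buchholz, 2005). If $A_{\rm row}$ and $A_{\rm col}$ are the horizontal and vertical concatenations of matrices $A_i$, then $\mathbb E\|\sum_ix_iA_i\|_r^r\le r^{r/2}(\|A_{\rm row}\|_r^r+\|A_{\rm col}\|_r^r)$.
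- *Concentration of Rademacher sums* (Ledoux and Talagrand, 1991). In any normed space, $\|\sum_ix_ia_i\|_{L^r}\le\mathbb E\|\sum_ix_ia_i\|+C\sqrt r\sup_{\|t\|_2\le1}\|\sum_it_ia_i\|$.

For a nonnegative function $\xi$ on the cube, put
$$
[\xi]=\mathbb E\xi+(\mathbb E\xi^2)^{1/2}/d .
$$
If $f$ is a Hilbert-valued polynomial of degree at most $j$, where $j\ge1$, then
$$
\mathbb E\,\xi\|f\|\le(8L)^{j/2}\,[\xi]\,\|f\|_{L^2}.\tag{4}
$$
To see this, normalize $\|f\|_{L^2}=1$ and let $\lambda=2(2L)^{j/2}$. Pointwise, $\|f\|\le\lambda+\lambda(\|f\|/\lambda)^L$. By hypercontractivity, $(\|f\|/\lambda)^L$ has $L^2$ norm at most $2^{-L}\le1/d$. Now (4) follows from the Cauchy–Schwarz inequality.

For a function $Y$ on the cube, write $z^I=\prod_{i\in I}z_i$ and $\hat Y(I)=\mathbb E\,Y(z)z^I$. Its part of degree $j$ is $Y_j(x)=\sum_{|I|=j}\hat Y(I)x^I$.

**Lemma 7.** Let $j\ge1$ and let $r\ge2$ be even.

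(a) If all values of $Y$ are matrices of rank at most $R$, then
$$
\mathbb E\|Y_j(x)\|_r^r\le d^2R\,\Big((C\sqrt{rL})^j\,\big[\|Y\|_\infty\big]\Big)^r .
$$

(b) Let $f=\sum_{|I|=j}a_Ix^I$ be Hilbert-valued, and let $\omega(f)=\sup_{\|t\|_2\le1}\|\sum_It_Ia_I\|$. Then
$$
\|f\|_{L^r}\le C^jr^{(j-1)/2}\big(\|f\|_{L^2}+\sqrt r\,\omega(f)\big).
$$

*Proof.* Color the coordinates independently and uniformly with $j$ colors, and keep the monomials that use every color. Each monomial is kept with probability $j!/j^j\ge e^{-j}$. By convexity it suffices, at the cost of a factor $e^j$, to bound the polynomial $F$ kept by a fixed coloring. It is multilinear in the $j$ independent color classes $x^1,\dots,x^j$.

(a) Put $\mu=[\|Y\|_\infty]$. Applying the Khintchine inequality to each class in turn gives
$$
\mathbb E\|F\|_r^r\le r^{jr/2}\sum_{J\subseteq\{1,\dots,j\}}\|M_J\|_r^r .
$$
Here $M_J$ is the block matrix with blocks $\hat Y(I\cup I')$. The row label $I$ has one coordinate of each color in $J$, and the column label $I'$ has one of each remaining color. By Parseval's identity,
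$$
\|M_J\|_2^2\le\mathbb E\|Y\|_2^2\le d^2R\mu^2 .
$$

For unit block vectors $u,v$, put $u(z)=\sum_Iz^Iu_I$ and $v(z)=\sum_{I'}z^{I'}v_{I'}$. These depend on disjoint sets of coordinates. So $u(z)\otimes v(z)$ has degree $j$ and $L^2$ norm one. By (4),
$$
u^\top M_Jv=\mathbb E\,u(z)^\top Y(z)v(z)\le(8L)^{j/2}\mu .
$$
The claim follows from $\|M_J\|_r^r\le\|M_J\|_\infty^{r-2}\|M_J\|_2^2$.

(b) Let $\xi_n$ be the supremum of $\|F(t^1,\dots,t^n,x^{n+1},\dots,x^j)\|$ over unit vectors $t^1,\dots,t^n$. Then $\xi_0=\|F\|$ and $\xi_j\le\omega(f)$.

Given $x^{n+2},\dots,x^j$, the variable $\xi_n$ is the norm of a Rademacher sum in $x^{n+1}$. The supremum in the concentration inequality is $\xi_{n+1}$. The conditional mean of $\xi_n$ is at most the Hilbert–Schmidt norm of $F(\cdot,\dots,\cdot,x^{n+2},\dots,x^j)$. This is the norm of a Hilbert-valued polynomial of degree $j-n-1$, with $L^2$ norm at most $\|f\|_{L^2}$. Hence
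$$
\|\xi_n\|_{L^r}\le r^{(j-n-1)/2}\|f\|_{L^2}+C\sqrt r\,\|\xi_{n+1}\|_{L^r}.
$$
Iterate over $n=0,\dots,j-1$. ∎

### 4.3 Singular values at a codeword

Let $\theta=\sqrt{s/(6d)}$ and define the truncated noise operator
$$
PY(x)=\sum_{j=1}^s\theta^jY_j(x)=\mathbb E_z\,k(x,z)Y(z),\qquad
k(x,z)=\sum_{1\le|I|\le s}\theta^{|I|}x^Iz^I .
$$
Its kernel satisfies
$$
|k(x,z)|\le d^s,\qquad \mathbb E_z|k(x,z)|\le3.\tag{5}
$$
The first bound counts the terms. For the second, note that $\prod_i(1+\theta x_iz_i)$ is a probability density in $z$. The kernel is obtained from it by removing the constant $1$ and the terms of degree above $s$. The latter have squared $L^2$ norm
$$
\sum_{j>s}\binom dj\theta^{2j}\le\sum_{j>s}(e/6)^j\le1 .
$$

**Lemma 8.** Let $Y$ be a matrix-valued function on the cube, and let $c$ be uniform on $\mathcal C$. Let $n\ge1$ and $1\le p\le6sL$ be integers.

(a) If $Y$ has rank at most $R$ everywhere, then except with probability at most $2^{-p}d^2R/n$,
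$$
\sigma_n(PY(c))\lesssim\theta\sqrt{pL}\,\big[\|Y\|_\infty\big].
$$

(b) Except with probability at most $2^{-p}$,
$$
\sigma_n(PY(c))\lesssim\theta\Big(\frac{\mathbb E\|Y\|_2^2}{n}\Big)^{1/2}+\theta\sqrt{pL}\,\frac{[\|Y\|_1]}{n}.
$$

*Proof.* For the part of degree $j\le s$ we use the moment $r_j=2\lceil p/(2j)\rceil$. It satisfies
$$
r_j\le2p,\qquad jr_j/2\le p/2+j\le D,\qquad jr_j\ge\max\{p,2j\}\ge p/2+j .
$$
In particular, $\sum_j8^{-jr_j}\le2^{-p}/7$.

The $r_j$-th power of the Schatten $r_j$-norm, or of a Hilbert norm, of a polynomial of degree $j$ is a sum of squares of polynomials of degree at most $jr_j/2$. By Lemma 2(a), its mean over the code is at most twice its mean over the cube. Also $\theta\sqrt{pL}\le sL/\sqrt d\le1/L$. So for large $d$, each geometric series below is at most twice its first term.

(a) Let $\lambda_j=(8C\sqrt{2pL})^j[\|Y\|_\infty]$, with $C$ from Lemma 7(a). The expected number of singular values of $Y_j(c)$ above $\lambda_j$ is at most $2d^2R\,8^{-jr_j}$. By Weyl's inequality, the number of singular values of $PY(c)$ above $\sum_j\theta^j\lambda_j$ is at most the sum of these counts. Its mean is therefore at most $2^{-p}d^2R$. Apply Markov's inequality and sum the series.

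(b) Put $\nu^2=\mathbb E\|Y\|_2^2$ and fix $j$. Take a singular value decomposition of the map $t\mapsto\sum_{|I|=j}t_I\hat Y(I)$, with the Frobenius norm on its range. This gives $Y_j=\sum_l\psi_lM_l$. The $\psi_l$ are orthonormal scalar polynomials, homogeneous of degree $j$. The matrices $M_l=\mathbb E\,Y\psi_l$ are pairwise orthogonal and have nonincreasing norms, with $\sum_l\|M_l\|_2^2\le\nu^2$. Define
$$
f_j=(\psi_l)_{l\le p},\qquad f'_j=\sum_{l>p}\psi_lM_l .
$$
Then $\|f_j\|_{L^2}\le\sqrt p$ and $\omega(f_j)\le1$. Likewise $\|f_j'\|_{L^2}\le\nu$ and $\omega(f'_j)\le\nu/\sqrt p$.

Apply Lemma 7(b) and Markov's inequality. Except with probability $4\sum_j8^{-jr_j}\le2^{-p}$, we have for all $j\le s$
$$
\|f_j(c)\|_2\le(C\sqrt p)^j,\qquad \|f'_j(c)\|_2\le C^jp^{(j-1)/2}\nu .
$$
By (4),
$$
\|Y_j(c)-f_j'(c)\|_1=\Big\|\mathbb E_z\,Y(z)\sum_{l\le p}\psi_l(c)\psi_l(z)\Big\|_1\le(8L)^{j/2}\,[\|Y\|_1]\,\|f_j(c)\|_2 .
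$$
Summing over $j$ gives $PY(c)=Z+Z'$, with $\|Z\|_1\lesssim\theta\sqrt{pL}\,[\|Y\|_1]$ and $\|Z'\|_2\lesssim\theta\nu$. Finally, $\sigma_n(Z+Z')$ is at most the average of the top $n$ singular values. That average is at most $\|Z\|_1/n+\|Z'\|_2/\sqrt n$. ∎

### 4.4 Proof of Theorem 4

**The average is large.** Put $g(z)=z/(\kappa\sqrt d)$. By Hoeffding's inequality, $g(z)\notin\mathcal G$ with probability at most $2Ne^{-\kappa^2/2}\le N^{-3}$. Let $Y(z)=Y_{g(z)}$ if $g(z)\in\mathcal G$, and $Y(z)=0$ otherwise. For every codeword,
$$
\mathbb E_z\,k(c,z)\langle c,g(z)\rangle=\theta\sqrt d/\kappa=:\alpha\gtrsim1/L .
$$
By (5), the discarded points contribute at most $\alpha d^s/(\theta N^3)\le\alpha/4$. An error of at most $\alpha/12$ in the inner products costs at most another $\alpha/4$. Hence $\langle X_c,PY(c)\rangle\ge\alpha/2$, and (3) yields
$$
h\big(\sigma(PY(c))\big)\gtrsim1/L\qquad\text{for all }c\in\mathcal C.\tag{6}
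$$

**A tail bound for each singular value.** Let $y=y(z)=\sigma(Y(z))\in\mathcal V_0$ and $\mathcal M=\{0,1,2,4,\dots,s/2\}$. Define
$$
\begin{aligned}
a(c)&=\mathbb E_z\,|k(c,z)|\,\big(L\,y^\sharp+y^{[s]}\big),\\
b&=(\mathbb E\tilde y^2)^{1/2}+(\mathbb E\bar y^2)^{1/2}+\sum_{m\in\mathcal M}\sqrt m\;\mathbb Ey^{[m]},\\
v&=\mathbb E\bar y .
\end{aligned}
$$
Lemmas 5(a) and 6, together with (5), give
$$
h(a(c))\lesssim\rho/\sqrt s,\qquad h(b)\lesssim L\rho,\qquad v\in2L\,\mathcal V_0.\tag{7}
$$
We claim that for each index $e$ and each integer $1\le p\le4sL$,
$$
\sigma_e(PY(c))\le a_e(c)+C\theta L^2\,(b_e+\sqrt p\,v_e)\tag{8}
$$
except with probability at most $2^{1-p}$ over $c$.

Let $e$ be position $i$ of some block. For every $z$, split a singular value decomposition of that block of $Y(z)$ according to the position $l$ of each term, using the ranges
$$
l\le i/2^L,\qquad i/2^L<l\le i,\qquad 2^mi<l\le2^{\max\{2m,1\}}i\quad(m\in\mathcal M),\qquad l>2^si .
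$$
There are $4+\log_2s\le L$ pieces $Y'$. Put $n=\lceil i/L\rceil$. By Weyl's inequality, the left side of (8) is at most the sum of $\sigma_n(PY'(c))$ over the pieces.

For the first piece use $\sigma_n\le\|\cdot\|_1/n$, and for the last use $\sigma_n\le\|\cdot\|_\infty$. Together they contribute at most $a_e(c)$.

The second piece has $\|Y'\|_2^2=i\tilde y_e^2$ and $\|Y'\|_1=i\bar y_e$. By Lemma 8(b), except with probability $2^{-p}$ it contributes at most
$$
C\theta\big(\sqrt L\,(\mathbb E\tilde y_e^2)^{1/2}+L^{3/2}\sqrt p\,[\bar y_e]\big).
$$

The piece labeled $m$ has rank at most $2^{2m+1}i$ and spectral norm at most $y_e^{[m]}$. Apply Lemma 8(a) with $p'=p+2m+4L\le6sL$. Except with probability $2^{-p-4L}\cdot2Ld^2\le2^{-p}/L$, this piece contributes at most
$$
C\theta\sqrt{p'L}\,\big[y_e^{[m]}\big].
$$

Now add the contributions. In the second-moment parts of the brackets, $\sqrt p$ and $\sqrt{p'}$ are absorbed by the factor $1/d$. In the remaining parts use $\sqrt{p'}\lesssim\sqrt p+\sqrt m+\sqrt L$. Since $y^{[m]}\le2\bar y$ and $|\mathcal M|\le L$, we obtain (8).

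**Combining the indices.** Let $A_p(c)$ be the set of indices at which (8) fails. Let $p_0$ be the power of two in $[2sL,4sL)$, and let $p$ range over the powers of two up to $p_0$.

If $e\notin A_{p_0}(c)$, use (8) with the smallest $p$ for which it holds. Either $p=1$ or $e\in A_{p/2}(c)$. If $e\in A_{p_0}(c)$, bound the singular value by the average of the top $i$ singular values of its block. That average is a norm, so it is at most $\mathbb E_z|k(c,z)|(y_e^\sharp+\bar y_e)$. Therefore
$$
\sigma(PY(c))\le a(c)+C\theta L^2\Big(b+v+\sum_p\sqrt p\;v1_{A_p(c)}\Big)+\mathbb E_z\,|k(c,z)|\,\bar y(z)1_{A_{p_0}(c)}.\tag{9}
$$

Apply $h$ and average over $c$. By (7) and Lemma 5, each of the $O(L)$ terms in the large parentheses contributes $O(L\rho)$.

For the last term of (9), fix $z$ and put $W(z)=1+\mathbb E_c|k(c,z)|$. Form a random set by choosing $A_{p_0}(c)$ with probability $|k(c,z)|/(NW(z))$ for each $c\in\mathcal C$, and the empty set otherwise. This set contains any given index with probability at most $d^s2^{1-p_0}\le2^{1-s}$. Since $\bar y(z)\in2L\mathcal V_0$, Lemma 5(c) gives
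$$
\mathbb E_c\,|k(c,z)|\,h\big(\bar y(z)1_{A_{p_0}(c)}\big)\lesssim W(z)\,L\rho/\sqrt s .
$$
By (5), $\mathbb E_zW(z)\le4$. Comparing with (6), we conclude that
$$
\frac1L\lesssim\rho\Big(\theta L^4+\frac L{\sqrt s}\Big)\lesssim\rho\,\frac{L^3}{d^{1/4}},
$$
because $\theta\le d^{-1/4}/L$ and $s^{-1/2}\lesssim Ld^{-1/4}$. ∎

## 5 Hypentropy Attains the Bound

The hypentropy is
$$
\phi_\beta(x)=\sum_i\Big(x_i\,\mathrm{arcsinh}(x_i/\beta)-\sqrt{x_i^2+\beta^2}\Big).
$$
We use three results of Ghai et al. (2019). The diameter of a set is its largest Bregman divergence from the origin.

- On $B_1\subset\mathbb R^M$, the function $\phi_{1/M}$ is $\frac12$-strongly convex for $\|\cdot\|_1$, with diameter at most $\ln(3M)$.
- On $B_2$, the function $\phi_1$ is $\frac12$-strongly convex for $\|\cdot\|_2$, with diameter at most $2$.
- Mirror descent with strong convexity $\mu$, diameter $\Delta$ and dual gradient norms at most $G$ has regret $\lesssim G\sqrt{\Delta T/\mu}$.

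*Proof of Theorem 1, part 2.* Rescale so that $\max\{\langle w,g\rangle:w\in\mathcal K,g\in\mathcal G\}=1$, and let $\rho=\mathrm{Rate}(\mathcal K,\mathcal G)$. By (1), $\rho\ge\sqrt{2/\pi}$.

Choose dual coordinates in which $B_2$ is the minimum-volume ellipsoid containing $\mathcal G$. John's theorem provides a finitely supported random $g\in\mathcal G$ with $\mathbb Egg^\top=I/d$. By (1), the Gaussian width of $\mathcal K$ is at most $\rho\sqrt d$. Sudakov's inequality (Ledoux and Talagrand, 1991) then gives, for each $r>0$, a Euclidean $r$-net $w^1,\dots,w^M$ of $\mathcal K$ with $\ln M\lesssim\rho^2d/r^2$. Take $r^2=\rho\sqrt d$, so that $\ln M\lesssim r^2$.

In $\mathbb R^M\times\mathbb R^d$ define
$$
\mathcal U=B_1\times B_2,\qquad \mathcal V=B_\infty\times rB_2,\qquad \Lambda(x,u)=\sum_nx_nw^n+ru .
$$
Every $w\in\mathcal K$ equals $\Lambda X_w$ for some $X_w\in\mathcal U$, and $Y_g=\Lambda^\top g$ lies in $\mathcal V$. So $(\mathcal U,\mathcal V)$ is a spectral host.

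Use the regularizer $\phi_{1/M}(x)+r^2\phi_1(u)$. Since $r^2\phi_1(u)=\phi_{r^2}(r^2u)$, this is hypentropy with one value of $\beta$ for each group of rescaled coordinates. It is $\frac12$-strongly convex for the norm $(\|x\|_1^2+r^2\|u\|_2^2)^{1/2}$, and its diameter is $O(r^2)$. Elements of $\mathcal V$ have dual norm at most $\sqrt2$. The regret is therefore at most a constant times
$$
r\sqrt T=d^{1/4}\sqrt{\rho T}\lesssim d^{1/4}\rho\sqrt T .
$$
The same bound holds on the convex subset $\mathcal U\cap\Lambda^{-1}(\mathcal K)$, where $\Lambda$ turns the iterates into predictions in $\mathcal K$. ∎

## 6 Discussion

Passing to a spectral geometry costs a factor $\tilde\Theta(d^{1/4})$ in the worst case. One additive and one multiplicative group of coordinates already attain this. Matrices, other interpolating regularizers and data-dependent choices of $\beta$ can help on particular problems, but they cannot change the exponent.

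The lower bound concerns guarantees that hold throughout a host. It does not say that a familiar update rule must fail on the embedded gradients. Algorithm 1 is itself built from gradient descent and a $p$-norm forecaster. Its analysis uses the list-decoding property in Lemma 2(b), and Theorem 4 shows that no spectral host retains the benefit of this property.

Two questions remain. Our code is random and Algorithm 1 enumerates it, so it would be useful to have an explicit example with an efficient learner. Also, Theorem 4 bounds the coefficient of $\sqrt T$ as $T\to\infty$. We do not know whether the same bound holds at horizons polynomial in $d$, uniformly over hosts.
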